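# On the Solvability Threshold of the Inverse Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Inverse Eigenvalue Complementarity Problem asks for a real matrix of order $n$ with $p$ prescribed complementary eigenvalues. We prove that it is solvable for all data if $p\le n^2-n$, and also if $p=n^2-n+1$ and either $n\le4$ or $n\ge67$. For $p\ge n^2-n+2$, it is unsolvable for almost all data. For $n\ge67$ and $p\le n^2-n+1$, we give a fixed-point algorithm that converges to a solution at a geometric rate independent of the data. It uses $O(n^2)$ operations per iteration, and needs neither branching nor prior bounds on the matrix. The case $p=n^2-n+1$ with $5\le n\le66$ remains open.

**Keywords** Eigenvalue Problems · Complementarity Problems · Inverse Problems · Global Convergence

**Mathematics Subject Classification** 65F18 · 15A29 · 90C33

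## 1 Introduction

A matrix of order $n$ has at most $n$ eigenvalues, and any $n$ real numbers are the eigenvalues of some matrix. Neither count carries over to the Eigenvalue Complementarity Problem (ECP) of Seeger [1], in which the eigenvalue equation is replaced by complementarity conditions. The largest possible number of complementary (or Pareto) eigenvalues grows exponentially with $n$. It equals 9 for $n=3$ [2] and 23 for $n=4$ [3].

The Inverse Eigenvalue Complementarity Problem (IECP), introduced by Gajardo and Seeger [4], asks for a matrix having $p$ given numbers among its complementary eigenvalues. It is always solvable when $p\le n(n+1)/2$ (see [4] and [5, Section 4.2]), and we know of no stronger earlier guarantee. Newton-type methods are compared in [6], where $p\le n^2$ is assumed to avoid overdetermination, and in [7]. Their convergence theory is local.

Brás, Júdice and Sherali [5] proposed a global, enumerative method that searches a box $\theta_1\le a_{ij}\le\theta_2$. Their main result [5, Theorem 3.1] states that the method either stops, with a solution or with the verdict that there is none, or builds an infinite tree. In the latter case, the accumulation points along infinite branches are solutions. The theorem gives no rate and does not say when a solution exists. Moreover, the box is chosen heuristically once $p>n(n+1)/2$.

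In this paper, we remove these limitations for $n\ge67$ and $p\le n^2-n+1$. We show that a solution always exists, and that an explicit iteration converges to one with a uniform geometric error bound (Theorem 4.1). The range of $p$ cannot be enlarged, because almost all instances with more values have no solution (Theorem 2.1). A second construction solves every instance with $p\le n^2-n+1$ for $n\le4$, and every instance with $p\le n^2-n$ for $n\ge5$ (Theorem 5.1). Hence the number of complementary eigenvalues that can be prescribed freely is exactly $n^2-n+1$ for $n\le4$ and $n\ge67$, and is within one of this value otherwise.

Several ingredients come from earlier work. The value $n^2-n+1$ is the classical dimension of the variety of principal minors, and products along cycles are standard coordinates for matrices up to diagonal similarity; see [8]. Realizing data on the diagonal and on submatrices of order two is the natural route to the bound $n(n+1)/2$, and we credit this starting point to [4]. Approximating a Perron root through a dominant cycle is familiar from max-algebra [9].

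Section 2 proves the upper bound. Section 3 reformulates the problem in terms of cycles, and Section 4 presents the algorithm and its convergence. Small orders are treated in Section 5, and Section 6 closes the paper.

## 2 A Bound on the Number of Prescribed Eigenvalues

A real number $\lambda$ is a complementary eigenvalue of $A\in\mathbb R^{n\times n}$ if the following system has a solution, where $e$ is the vector of ones:

$$\text{ECP:}\qquad w=Ax-\lambda x,\quad x\ge0,\quad w\ge0,\quad\langle x,w\rangle=0,\quad\langle e,x\rangle=1.$$

Given $\lambda_1,\dots,\lambda_p$, the IECP asks for one matrix $A$ for which the ECP is solvable at every $\lambda_k$.

Let $A_S$ be the principal submatrix indexed by $S$, and write $d_j=a_{jj}$. By considering the support of $x$, one sees that $\lambda$ is a complementary eigenvalue if and only if, for some nonempty $S$ and some $u\in\mathbb R^S$,

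$$A_Su=\lambda u,\qquad u>0,\qquad\sum_{j\in S}a_{ij}u_j\ge0\quad(i\notin S);\tag{1}$$

see [1, Theorem 4.1]. In particular, suppose that all off-diagonal entries of $A$ are positive. Then the diagonal entries, and the largest real eigenvalue of each $A_S$, are complementary eigenvalues.

**Theorem 2.1** *If $p\ge n^2-n+2$, then the vectors $(\lambda_1,\dots,\lambda_p)$ for which the IECP is solvable lie in the zero set of a nonzero polynomial. In particular, they form a nowhere dense set of measure zero.*

*Proof:* Let $X$ be a real matrix whose entries are algebraically independent over $\mathbb Q$. A diagonal similarity preserves all principal minors and can make $x_{12},\dots,x_{1n}$ equal to one. The principal minors therefore generate a field of transcendence degree at most $n^2-n+1$.

The eigenvalues of the principal submatrices of $X$ are algebraic over this field, so every $p$-tuple of them is annihilated by a nonzero rational polynomial. There are finitely many such tuples. Let $f$ be the product of the corresponding polynomials.

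The same $f$ serves for every matrix $X'$ with algebraically independent entries, since the isomorphism $\mathbb Q(X)\to\mathbb Q(X')$ extends to algebraic closures. These matrices are dense, so by continuity of eigenvalues $f$ serves for all real matrices. The claim follows from (1). □

For existence, repeated values may be dropped, a single value is trivial, and further values may be inserted between the smallest and the largest. We therefore assume from now on that $\lambda_1<\dots<\lambda_p$ and that $p$ is the largest number allowed in the statement at hand.

## 3 A Cycle Formulation

In Sections 3 and 4, let $n=m+1\ge67$ and $p=n^2-n+1=n+m^2$. Rows and columns are indexed by $\{0\}\cup V$, where $V=\{1,\dots,m\}$.

We place $n$ values on the diagonal. Each of the other $m^2$ values is realized by a submatrix of order three or four in which, with one exception, a single cycle dominates. No scaling parameter is left free, so the equations themselves must force the competing cycles to be small. This is achieved by a chain of ten halvings, which amplifies one equation by the factor $2^{10}$.

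### 3.1 A Family of Cycles

For $i,k\in V$, write $i\Rightarrow k$ if $k-i\ge5$ or $k-i\in\{1,-2,-3,-4\}$. For distinct $i,k$, exactly one of $i\Rightarrow k$ and $k\Rightarrow i$ holds. If $i\Rightarrow k$, we call the arc $(i,k)$ *forward* and the arc $(k,i)$ *backward*.

Every forward arc $(i,k)$ has a *bypass*, that is, an index $j$ with $i\Rightarrow j\Rightarrow k$. Indeed, the difference $\delta=k-i$ splits into two admissible differences:

$$\delta=1+(\delta-1)\ \ (\delta\ge6),\quad5=7-2,\quad1=5-4,\quad-2=1-3,\quad-3=1-4,\quad-4=-2-2.$$

In each case, adding one of the two summands to $i$ gives an index in $V$.

We name the indices

$$l_t=7+t,\quad r_t=36+t\quad(1\le t\le10),\qquad h_t=21+t,\quad q_t=51+t\quad(1\le t\le11),$$

and put $c=47$ and $h=h_{11}$. Consider the groups $\{1,2,3\}$, $\{l_t\}$, $\{h_t\}$, $\{r_t\}\cup\{c\}$, $\{q_t\}$, in this order. Every arc from an earlier group to a later one is forward. Also, $q_{11}<m-3$. Hence we can select a bypass $\beta(i,k)$ for each forward arc so that, for all admissible $t$ and $t'$,

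$$\begin{gathered}
\beta(i,k)=c\quad(i\le4,\ k\ge m-3),\qquad\beta(1,q_t)=h_t,\qquad\beta(2,q_t)=l_t\quad(t\le10),\\
\beta(1,r_t)=\beta(1,c)=\beta(l_t,q_{t'})=\beta(3,q_{11})=h,\qquad\beta(3,r_{10})=l_{10}.
\end{gathered}\tag{2}$$

Write $(i,j,\dots,k)$ for the directed cycle $i\to j\to\dots\to k\to i$. The family $\mathcal C$ consists of the following cycles.

- **(C1)** $(0,i,k)$, for each forward arc $(i,k)$.
- **(C2)** $(i,\beta(i,k),k)$, for each forward arc $(i,k)$.
- **(C3)** One cycle $(i,j,k)$ for each $j\in V$ other than $c$, the $l_t$, the $r_t$ and $h_2,\dots,h_{11}$, with $(i,k)$ given by the table below.
- **(C4)** $(2,r_t,q_t)$, $(1,l_t,r_t,q_t)$ and $(1,l_t,c,q_{t+1})$, for $1\le t\le10$.
- **(C5)** $C_*=(3,l_{10},r_{10},q_{11})$.

| $j$ | $1$ | $2,\dots,5$ | $6,\dots,m-5$ | $m-4,\dots,m-1$ | $m$ |
|---|---|---|---|---|---|
| $(i,k)$ | $(3,m)$ | $(j-1,m)$ | $(1,m)$ | $(1,j+1)$ | $(1,m-2)$ |

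There are $m(m-1)+(m-31)+30+1=m^2$ cycles. In (C2)–(C5), every arc from an earlier listed index to a later one is forward. In (C3), we always have $\beta(i,k)=c$. Three cycles of type (C2) have special roles:

$$C_+=(3,h,q_{11}),\qquad C_-=(1,h,q_{11}),\qquad C_\circ=(3,l_{10},r_{10}).$$

The subscripts $*,+,-,\circ$ will refer to these four named cycles.

### 3.2 Prescribing the Cycle Sums

For numbers $z_{ij}$ $(i\ne j)$, let $z(D)$ be their sum along a cycle $D$. Given $y\in\mathbb R^{\mathcal C}$, consider the linear system

$$z_{0j}=0\quad(j\in V),\qquad z(C)=y_C\quad(C\in\mathcal C).\tag{3}$$

Put $s_j=-z_{j0}$ and $s=s_c$. Define

$$\sigma_{h_t}=2-2^{1-t},\qquad\sigma_{l_t}=\sigma_{r_t}=1-2^{-t},\qquad\sigma_j=1\ \text{ for all other }j\in V,$$

so that $1/2\le\sigma_j\le2$. The symbol $[K]$ denotes a linear form in the $y_C$, $C\ne C_*$, whose coefficients have absolute sum at most $K$.

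**Lemma 3.1** *System (3) has a unique solution, which can be computed in $O(n^2)$ operations. It satisfies*

$$z_{ik}=s_k+[1],\qquad z_{ki}=-s_k-s_{\beta(i,k)}+[3]\qquad(i\Rightarrow k),\tag{4}$$

$$s_j=\sigma_js+[27],\qquad s=2^{10}\Big(-y_*+\sum_{C\ne C_*}\gamma_Cy_C\Big).\tag{5}$$

*The constants $\gamma_C$ satisfy $\sum|\gamma_C|\le33$, $\gamma_+=1$, $\gamma_-=-1$ and $\gamma_\circ=0$.*

*Proof:* The equations for (C1) and then (C2) determine the forward and backward arcs in terms of the $s_j$, and give (4). After substitution, the equations for (C3) become $s_j=s+[6]$; this includes $j=h_1$. Those for (C4) become

$$s_{r_t}=s_{l_t}+[6],\qquad s_{l_t}+s_{r_t}=s_{h_t}+[7],\qquad s_{h_{t+1}}=s_{l_t}+s+[7].$$

Thus $s_{l_t}$ and $s_{r_t}$ both have the form $s_{h_t}/2+[6.5]$, and $s_{h_{t+1}}=s_{h_t}/2+s+[13.5]$. By induction,

$$s_{h_t}=\sigma_{h_t}s+[27],\qquad s_{l_t}=\sigma_{l_t}s+[20],\qquad s_{r_t}=\sigma_{r_t}s+[20].$$

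The remaining equation is

$$y_*=s_{l_{10}}+s_{r_{10}}-s_h+[6]=s_{r_{10}}-s+[13]=-2^{-10}s+[33].$$

It determines $s$ and proves (5). All steps are reversible, and each unknown requires a bounded number of operations.

It remains to find the three coefficients.

- The number $y_\circ$ enters only the arc $(r_{10},3)$, which lies on no other cycle of $\mathcal C$. Hence $\gamma_\circ=0$.
- The number $y_+$ enters only the arc $(q_{11},3)$, with coefficient one. The only other cycle through this arc is $C_*$. Hence $\gamma_+=1$.
- The number $y_-$ enters only the arc $(q_{11},1)$, whose only other cycle is $(1,l_{10},c,q_{11})$. It therefore enters $s_h$ with coefficient one, and $\gamma_-=-1$. □

A *secondary cycle* of $C\in\mathcal C$ is a directed cycle of length at least two that uses only indices of $C$ and differs from $C$. For $C=C_*$, the cycle $C_\circ$ is also excluded.

**Lemma 3.2** *Suppose that $|y_C|\le Y$ for all $C\ne C_*$ and that $s\ge60Y$. Then every secondary cycle $D$ satisfies $z(D)\le-s/2+66Y$.*

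*Proof:* By (5), $s_j\ge s/2-27Y\ge0$ for all $j$. By (4), every cycle of length two has sum at most $-s/2+31Y$.

Let $C$ have length three. Its only other secondary cycle is its reverse. The sums along $C$ and its reverse add up to the sums along the three cycles of length two. Hence the reverse has sum at most $-3s/2+94Y\le-s/2+66Y$.

Now let $C=(i,j,j',k)$. Call an index *passed* by $D$ if $D$ both enters and leaves it by forward arcs. Only $j$ and $j'$ can be passed. Summing (4) along $D$ and discarding nonpositive terms gives

$$z(D)\le\sum_{v\text{ passed}}s_v-\sum_{(v',v)\in D\text{ backward}}s_{\beta(v,v')}+12Y.\tag{6}$$

If both $j$ and $j'$ are passed, then $D=C$, which is excluded. If neither is passed, then $z(D)\le-s/2+39Y$, because $D$ contains a backward arc.

Suppose that exactly one index $v$ is passed. If $v=j$, then $D$ contains $(k,i)$ or $(j',i)$. If $v=j'$, then $D$ contains $(k,i)$ or $(k,j)$. By (2), the bypass $\beta$ attached to such an arc satisfies $\sigma_\beta\ge\sigma_v+1/2$, except for the arc $(j',i)$ when $C=C_*$. To check this, note that $\sigma_{\beta(i,k)}\ge\sigma_j+\sigma_{j'}$, that the other bypasses concerned equal $h$, and that $\sigma_h\ge3/2$. Outside the exceptional case, (5) and (6) give $z(D)\le-s/2+54Y+12Y$.

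In the exceptional case, $D$ is either $C_\circ$, which is excluded, or $(i,j,k,j')$. For the latter, the terms $s_j$ and $s_{\beta(i,j')}$ in (6) cancel. The backward arc $(k,j')$ then gives $z(D)\le-s/2+39Y$. □

## 4 A Fixed-Point Method

Assign $\lambda_1,\dots,\lambda_n$ to the diagonal entries $d_j$, with $d_h=\lambda_n$. Assign the other $m^2$ values bijectively to the cycles, writing $\lambda_C$ for the value of $C$ and $\mu$ for that of $C_*$. We require that

$$\lambda_-=\lambda_{n+1},\quad\lambda_+=\lambda_p,\quad\lambda_\circ<\mu,\quad\gamma_C(\lambda_C-\mu)\ge0\quad(C\ne C_*).\tag{7}$$

By Lemma 3.1, this is achieved by listing the cycles in the following order: $C_-$, the other cycles with $\gamma_C\le0$, then $C_*$, then the cycles with $\gamma_C>0$, ending with $C_+$. Define

$$\kappa_C=\sum_{j\in C}\log\frac{\lambda_C-d_j}{\mu-d_j}\quad(C\ne C_*),\qquad\omega=1-\exp\kappa_\circ\in(0,1),\qquad\kappa_*=\log\omega.$$

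For $\xi\in\mathbb R^{\mathcal C}$, solve (3) with $y=\kappa+\xi$, and let $A(\xi)$ have the entries

$$a_{jj}=d_j,\qquad a_{ij}=(\mu-d_i)\exp z_{ij}\quad(i\ne j).\tag{8}$$

Let $M_C$ be the matrix on the indices of $C$ with zero diagonal and off-diagonal entries $a_{ij}/(\lambda_C-d_i)$. The *weight* of a cycle in $M_C$ is the product of the entries along it. Let $E_C(\xi)$ be the sum of the weights of the secondary cycles of $C$. When $C$ has length four, subtract from this sum the three products of weights of two disjoint cycles of length two. Expanding the determinants gives

$$\begin{aligned}
\det(I-M_C)&=1-\exp\xi_C-E_C\qquad(C\ne C_*),\\
\det(I-M_*)&=1-\omega\exp\xi_*-(1-\omega)\exp\xi_\circ-E_*.
\end{aligned}\tag{9}$$

Both expressions vanish at a fixed point of the map $\Phi$ defined by

$$\Phi_C=\log(1-E_C)\quad(C\ne C_*),\qquad\Phi_*=\log\Big(1+\frac{(1-\omega)E_\circ-E_*}{\omega}\Big).\tag{10}$$

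This leads to the following method.

**Fixed-Point Algorithm**

**Step 0.** Sort the data, assign them according to (7), and compute $\kappa$. Set $\xi^0=0$ and $\nu=0$.

**Step 1.** Solve (3) with $y=\kappa+\xi^\nu$, and form $A^\nu=A(\xi^\nu)$ by (8).

**Step 2.** Set $\xi^{\nu+1}=\Phi(\xi^\nu)$, increase $\nu$ by one, and return to Step 1.

Our main result follows. Operations are counted in exact arithmetic and include $\exp$ and $\log$.

**Theorem 4.1** *Let $n\ge67$ and $p\le n^2-n+1$. For all data, the algorithm is well defined, and $A^\nu$ converges to a solution $\bar A$ of the IECP with positive off-diagonal entries. Each iteration takes $O(n^2)$ operations. With $\epsilon_\nu=2^{-100(\nu+1)}$, the following hold.*

*(i) The matrices $A^\nu$ and $\bar A$ have the same diagonal, and $|\log(a^\nu_{ij}/\bar a_{ij})|\le\epsilon_\nu$ for $i\ne j$.*

*(ii) Each $\lambda_k$ lies within $2\epsilon_\nu(\lambda_p-\lambda_1)$ of a complementary eigenvalue of $A^\nu$.*

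*Proof:* Put

$$\rho=\log\frac{\lambda_p-\lambda_n}{\lambda_{n+1}-\lambda_n},\qquad g=\rho-\log\omega.$$

For $C\ne C_*$, every summand of $\kappa_C$ has the sign of $\lambda_C-\mu$ and absolute value at most $\rho$. In particular, $\omega\le1-\exp(-3\rho)$. Therefore

$$\exp(-g)\le\omega,\qquad\exp(-g)\le\max_{0\le u\le1}u(1-u^3)<\tfrac12.\tag{11}$$

By (7), all products $\gamma_C\kappa_C$ are nonnegative. Keeping only the summands for the index $h$ in $\kappa_+$ and $\kappa_-$, we obtain

$$\sum_{C\ne C_*}\gamma_C\kappa_C\ge\log\frac{\lambda_p-\lambda_n}{\mu-\lambda_n}-\log\frac{\lambda_{n+1}-\lambda_n}{\mu-\lambda_n}=\rho.$$

We first show that $\Phi$ is a contraction of the box $\Omega=\{\xi:\|\xi\|_\infty\le10^{-3}\}$. For $\xi\in\Omega$, (5) and $g>\log2$ give

$$s\ge2^{10}(g-0.034)\ge970g,\qquad|y_C|\le4\rho+10^{-3}\le4.01g\quad(C\ne C_*).$$

Thus Lemma 3.2 applies with $Y=4.01g$. The logarithm of the weight of a cycle $D$ in $M_C$ differs from $z(D)$ by at most $4\rho$. For a secondary cycle, this logarithm is therefore at most

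$$-485g+66(4.01g)+4g\le-200g.$$

By (11), every secondary weight is at most $2^{-199}\omega$.

By (4) and (5), each $z_{ij}$ is a linear form in $y$ whose coefficients have absolute sum at most

$$2\,(2\cdot2^{10}\cdot34+27)+3<2^{18}.\tag{12}$$

Each $E_C$ has at most 22 terms. Up to sign, each term is the exponential of an affine function of $\xi$ involving at most four of the $z_{ij}$. Consequently, on $\Omega$ we have $|E_C|\le2^{-194}\omega$, and $E_C$ has Lipschitz constant at most $2^{-174}\omega$ for the maximum norm.

It follows from (10) that $\Phi$ is defined on $\Omega$, satisfies $\|\Phi\|_\infty\le2^{-192}$, and has Lipschitz constant at most $2^{-172}$. It therefore has a unique fixed point $\bar\xi\in\Omega$, and

$$\|\xi^\nu-\bar\xi\|_\infty\le2^{-192-172\nu}.$$

With $\bar A=A(\bar\xi)$, this estimate and (12) prove (i).

Next, we show that $\bar A$ solves the IECP. Fix $C\in\mathcal C$, with index set $S$ and first index $i$. Let $M'$ be obtained from $M_C$, evaluated at $\bar\xi$, by deleting row and column $i$. All cycles of $M'$ are secondary; for $C=C_*$, this holds because $i=3$ also lies on $C_\circ$.

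Since $M'$ has order at most three, each principal minor of $I-M'$ equals one minus a sum of secondary weights, and so is positive. A matrix with nonpositive off-diagonal entries and positive principal minors has a nonnegative inverse [10, Chapter 6]. Hence we obtain a positive vector $u$ by setting $u_i=1$ and solving the equations of $M_Cu=u$ in the rows other than $i$.

By (9) and (10), $\det(I-M_C)=0$. The Schur complement of $I-M'$ therefore vanishes, which is the equation in row $i$. Thus $\bar A_Su=\lambda_Cu$. All off-diagonal entries of $\bar A$ are positive, so (1) holds. The diagonal entries supply the other $n$ complementary eigenvalues.

Finally, $\lambda_C-\lambda_1$ is the Perron root of the nonnegative matrix $\bar A_S-\lambda_1I$. By (i) and monotonicity of the Perron root, that of $A^\nu_S-\lambda_1I$ differs from it by a factor between $\exp(-\epsilon_\nu)$ and $\exp\epsilon_\nu$. The diagonal values are exact, so (ii) follows. The operation count follows from Lemma 3.1, since each $E_C$ has a bounded number of terms. □

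**Remark 4.1** Under the hypotheses of Theorem 4.1, (12) shows that the bounds

$$\theta_1=\min\{0,\lambda_1\},\qquad\theta_2=\max\{\lambda_n,\ (\lambda_p-\lambda_1)\exp(2^{21}g)\}$$

are valid for the enumerative method of [5]. The constants are very large, and an implementation of our algorithm would have to store the $z_{ij}$ instead of the $a_{ij}$.

## 5 Problems of Small Order

The construction in this section works for every order and uses at most two negative off-diagonal entries. We select one or two disjoint ordered pairs of indices $(b,b')$, called *blocks*. We require $a_{b'b}<0$ for each block, and all other off-diagonal entries to be positive. Write $\pi_{ij}=a_{ij}a_{ji}$. That a submatrix of order two with such signs can yield two complementary eigenvalues is known; see [3, Section 4.1].

**Lemma 5.1** *Let $A$ have the above sign pattern, and let $\eta>\max_jd_j$. Assume that*

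*(a) $\pi_{ij}\le(\eta-d_i)(\eta-d_j)$ for all $i\ne j$;*

*(b) for each block $(b,b')$ and each $j\notin\{b,b'\}$, the matrix $A_{\{b,b',j\}}$ has a real eigenvalue greater than $\eta$.*

*Then the larger eigenvalue of $A_{\{i,j\}}$ is a complementary eigenvalue of $A$ whenever $\{i,j\}$ is not a block. So is every real eigenvalue $\lambda>\eta$ of a principal submatrix of order three.*

*Proof:* Let $\lambda>\eta$ be an eigenvalue of $A_S$, where $S=\{i,k,j\}$. Label the indices so that a block contained in $S$, if there is one, is $\{i,k\}$. For $v,v'\in\{i,k\}$, put

$$\hat a_{vv'}=a_{vv'}+\frac{a_{vj}a_{jv'}}{\lambda-d_j}.$$

By (a), $\lambda>\hat a_{ii}$ and $\lambda>\hat a_{kk}$. The eigenvalue equation gives

$$\hat a_{ik}\hat a_{ki}=(\lambda-\hat a_{ii})(\lambda-\hat a_{kk})>0.$$

At least one of $\hat a_{ik}$ and $\hat a_{ki}$ is positive, so both are. Hence

$$u_i=\hat a_{ik},\qquad u_k=\lambda-\hat a_{ii},\qquad u_j=\frac{a_{ji}u_i+a_{jk}u_k}{\lambda-d_j}$$

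is a positive eigenvector.

Apply this to the submatrices in (b). The inequality $\hat a_{b'b}>0$, followed by (a), gives

$$a_{b'j}a_{jb}>|a_{b'b}|(\eta-d_j),\qquad a_{b'j}>\frac{|a_{b'b}|\,a_{bj}}{\eta-d_b}\qquad(j\notin\{b,b'\}).\tag{13}$$

An inequality in (1) can fail only in a row $b'$ with $b\in S$ and $b'\notin S$. If $|S|=3$ and $\lambda>\eta$, then the second part of (13) yields

$$\sum_{j\in S\setminus\{b\}}a_{b'j}u_j>|a_{b'b}|\,\frac{\lambda-d_b}{\eta-d_b}\,u_b>|a_{b'b}|u_b,$$

as required.

If $S$ is a pair that is not a block, then its larger eigenvalue $\lambda$ has a positive eigenvector, and $\lambda\le\eta$ by (a). For $S=\{b,j\}$, we have $u_j=a_{jb}u_b/(\lambda-d_j)$. The first part of (13) then gives $a_{b'j}u_j>|a_{b'b}|u_b$. □

**Theorem 5.1**

*(i) If $n\le4$ and $p\le n^2-n+1$, then the IECP is solvable for all data, using finitely many comparisons, arithmetic operations and square roots.*

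*(ii) If $n\ge5$ and $p\le n^2-n$, then the IECP is solvable for all data.*

*Proof:* The case $n=1$ is trivial. Otherwise, we use the data in increasing order, in three stages.

First, each block $(b,b')$ receives three values $\alpha<\alpha'<\alpha''$, and we set

$$d_{b'}=\alpha'',\qquad d_b=\alpha+\alpha'-\alpha'',\qquad\pi_{bb'}=-(\alpha''-\alpha)(\alpha''-\alpha').$$

The block then has the eigenvalues $\lambda=\alpha,\alpha'$, with positive eigenvectors $(a_{bb'},\lambda-d_b)$. Each index $j$ outside the blocks receives one value as $d_j$. By the sign pattern, all these values, including $\alpha''$, satisfy (1). This settles $n=2$.

Second, certain *marked* pairs $\{i,j\}$, which are not blocks, each receive a value $\lambda$. We set $\pi_{ij}=(\lambda-d_i)(\lambda-d_j)$, so that $\lambda$ is the larger eigenvalue of $A_{\{i,j\}}$. Let $\eta$ be the largest value used so far. Condition (a) holds for blocks and marked pairs.

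Third, the remaining values, which exceed $\eta$, must become eigenvalues of submatrices of order three. It suffices to arrange this together with (a) and (b), since Lemma 5.1 then completes the proof.

(i) Take the block $(1,2)$ and, if $n=4$, the block $(3,4)$. Mark all other pairs. For $S=\{b,b',j\}$, put $P=a_{bb'}a_{b'j}a_{jb}>0$. Then

$$\det(\lambda I-A_S)=F(\lambda)-P+\Delta/P,\qquad\Delta=-\pi_{bb'}\pi_{bj}\pi_{b'j}>0,$$

where $F$ depends only on quantities already fixed. The right-hand side decreases in $P$ from $+\infty$ to $-\infty$. It therefore has a unique positive zero $P_S(\lambda)$, given by a quadratic equation. If $P\ge P_S(\lambda)$, then the determinant is nonpositive, so $A_S$ has a real eigenvalue at least $\lambda$.

For $n=3$, only $\lambda_7$ remains. Set $a_{12}=a_{13}=1$, and choose $a_{23}$ so that $P=P_S(\lambda_7)$.

For $n=4$, the values $\lambda_{11},\lambda_{12},\lambda_{13}$ remain. Set $a_{12}=a_{34}=a_{14}=1$ and $a_{13}=\tau>0$. For $\{1,2,3\}$ and $\{1,2,4\}$, the products $P$ are $\pi_{13}a_{23}/\tau$ and $\pi_{14}a_{24}$. Choose $a_{23}/\tau$ and $a_{24}$ so that these two submatrices have the eigenvalues $\lambda_{11}$ and $\lambda_{12}$, respectively.

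For $\{3,4,1\}$ and $\{3,4,2\}$, the products are $\pi_{14}\tau$ and $\pi_{24}a_{23}/a_{24}$. Both are now fixed positive multiples of $\tau$. Take the least $\tau$ for which both satisfy $P\ge P_S(\lambda_{13})$. One of these submatrices then has the eigenvalue $\lambda_{13}$, and the other has an eigenvalue at least as large. Thus (b) holds.

(ii) Take the blocks $(1,2)$ and $(n-1,n)$. Mark $\{1,n\}$ and all pairs contained in $\{2,\dots,n-1\}$. Assign values $\lambda_S$ to the triples

$$\{1,i,j\}\ \ (2\le i<j\le n),\qquad\{2,j,n\}\ \ (3\le j\le n-1),\qquad\{j,n-1,n\}\ \ (3\le j\le n-2).$$

These include all triples that contain a block. The number of values used is

$$(n+2)+\Big(\tbinom{n-2}{2}+1\Big)+\Big(\tbinom{n-1}{2}+2n-7\Big)=n^2-n.$$

Let $t>0$, and take a variable $y_S>0$ for each listed triple. Set $a_{1j}=t$ for $2\le j\le n-1$, and $a_{n1}=a_{n2}=t^{-2}$. Require $a_{ij}a_{jk}a_{ki}=y_S$ for each listed $S=\{i<j<k\}$. These equations successively determine the following entries, each of which is the stated power of $t$ times a Laurent monomial in $y$.

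| Triple | Range | Entry | Power |
|---|---|---|---|
| $\{1,j,n\}$ | $2\le j\le n-1$ | $a_{jn}$ | $t$ |
| $\{2,j,n\}$ | $3\le j\le n-1$ | $a_{2j}$ | $t$ |
| $\{1,2,j\}$ | $3\le j\le n-1$ | $a_{j1}$ | $t^{-2}$ |
| $\{1,i,j\}$ | $3\le i<j\le n-1$ | $a_{ij}$ | $t$ |
| $\{j,n-1,n\}$ | $3\le j\le n-2$ | $a_{nj}$ | $t^{-2}$ |

The remaining off-diagonal entries are determined by the prescribed products $\pi_{ij}$. The products not prescribed are $\pi_{1j}$ $(3\le j\le n-1)$ and $\pi_{jn}$ $(2\le j\le n-2)$. Each is $t^{-1}$ times a Laurent monomial in $y$.

Every listed triple contains at least one pair of this last kind and exactly one marked pair. The product along its reverse cycle is $\pi_{ij}\pi_{jk}\pi_{ik}/y_S$. Hence

$$\det(\lambda_SI-A_S)=F_S-y_S-t^{-1}G_S(y,t^{-1}).$$

Here $G_S$ is polynomial in $t^{-1}$, the variables $y$ and their inverses, and $F_S$ collects the diagonal term and the terms with prescribed products. Let $\{v,v'\}$ be the marked pair of $S$ and $v''$ its third index. A block contributes positively to $F_S$, and $\lambda_S>\eta$, so

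$$F_S\ge\big((\lambda_S-d_v)(\lambda_S-d_{v'})-\pi_{vv'}\big)(\lambda_S-d_{v''})>0.$$

For all sufficiently large $t$, the map $y\mapsto F-t^{-1}G(y,t^{-1})$ is therefore a contraction of the box $\{y:|y_S-F_S|\le F_S/2\text{ for all }S\}$ into itself. Condition (a) also holds throughout this box for large $t$. At the fixed point, each $\lambda_S$ is an eigenvalue of $A_S$, which gives (b) as well. □

**Example 5.1** For $n=3$ and the data $1,2,\dots,7$, the construction gives

$$A=\begin{pmatrix}0&1&1\\-2&3&6\\5&1&4\end{pmatrix}.$$

Before normalization, the complementary eigenvectors are $(1,1,0)$, $(1,2,0)$, $(0,1,0)$, $(0,0,1)$, $(1,0,5)$, $(0,2,1)$ and $(1,4,3)$.

**Remark 5.1** Theorem 5.1 shows that all instances of the sizes tested in [5, Table 1] are solvable. The sizes $n=4$, $p=11,12,13$ were not covered by the bound $n(n+1)/2$.

## 6 Conclusions

We have shown that exactly $n^2-n+1$ complementary eigenvalues can be prescribed freely when $n\le4$ or $n\ge67$. For $n\ge67$ and $p\le n^2-n+1$, the conditional convergence of the enumerative method is replaced by unconditional convergence at a uniform geometric rate.

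For $5\le n\le66$, the threshold is either $n^2-n$ or $n^2-n+1$, and we have not decided which. Our algorithm does not address the exceptional solvable instances with $p>n^2-n+1$, for which the enumerative method remains relevant. The results are theoretical, and constructing solutions with entries of moderate size is a natural next problem.
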